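# A DIRECT PROOF OF THE DISCRETE BRAMBLE–HILBERT LEMMA FOR INTERIOR TRIANGLES AND DEGREE AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimate of Morin, Nochetto, Pauletti and Verani that bounds the Lagrange interpolation error near a triangle by jumps of the interpolant and a higher order remainder. For degree $m\ge2$ and triangles with no side on the boundary, we give an elementary proof with constants that are uniform over shape-regular meshes. Neither restriction can be dropped, so the published statement is false in its full generality. We characterize, for every degree and every triangle, when the estimate is true. For $m=1$ and a triangle with three neighbors, it is true exactly when the vertices of the four triangles do not lie on a conic.

**Mathematics Subject Classification.** 65D05, 65N15, 41A10.

**Keywords and phrases.** Lagrange interpolation, jumps, unisolvence, dual weighted residual method.

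## 1. Interpolation error in terms of jumps

We consider a conforming triangulation $\mathcal T$ of a polygonal domain in $\mathbb R^2$ whose angles are all at least $\theta>0$, and set $h_T:=|T|^{1/2}$. Two elements are *neighbors* if they share a side, and $T$ is *interior* if it has three neighbors. A *discrete neighborhood* $\mathcal N(T)$ is a union of at most $n$ elements, connected through common sides, that contains $T$ and its neighbors.

Let $\mathbb P_m$ be the space of polynomials of degree at most $m\ge1$. The *nodes* of a triangle are its points with barycentric coordinates in $\frac1m\mathbb Z$, and $\Pi_{\mathcal T}v$ is the elementwise $\mathbb P_m$ interpolant of $v$ at the nodes. We write $[\![\cdot]\!]$ for the jump across a side, taken to be zero on the boundary. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $m,\theta,n$.

The new general estimate in the paper of Morin, Nochetto, Pauletti and Verani is their discrete Bramble–Hilbert lemma [10, Lem. 3.2], which supports the choice of weights in their adaptive algorithm. It asserts that all $v\in H^{m+2}(\mathcal N(T))$ satisfy

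$$
\begin{aligned}
&\|v-\Pi_{\mathcal T}v\|_{L^2(\mathcal N(T))}+h_T^{1/2}\|v-\Pi_{\mathcal T}v\|_{L^2(\partial T)}\\
&\qquad\le C_1\sum_{j=0}^m h_T^{j+1/2}\|[\![D^j\Pi_{\mathcal T}v]\!]\|_{L^2(\partial T)}+C_2h_T^{m+2}|v|_{H^{m+2}(\mathcal N(T))},
\end{aligned}\tag{1.1}
$$

for every $m\ge1$, with constants determined by mesh regularity.

**A necessary correction.** We cannot prove this assertion as printed, because it is false. Inscribe a regular hexagon in the unit circle. Let $T$ join three alternate vertices, and let the three remaining pieces of the hexagon be its neighbors. For $m=1$ and $v(x)=1-|x|^2$, the interpolant vanishes on the hexagon and $D^3v=0$. The right-hand side of (1.1) is zero, whereas the left-hand side is positive.

**Main result.** We prove (1.1) in every case in which it is true. Let $X_T$ be the set of nodes of $T$ and of its neighbors, and define

$$
\Lambda_T:=\sup\big\{\|p\|_{L^\infty(T)}:\ p\in\mathbb P_{m+1},\ |p|\le1\text{ on }X_T\big\}\in[1,\infty].
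$$

This number is finite exactly when no nonzero $p\in\mathbb P_{m+1}$ vanishes on $X_T$. By a *conic* we mean the zero set of a nonzero polynomial in $\mathbb P_2$.

**Theorem 1.1** (discrete Bramble–Hilbert lemma)**.**

(i) *If $m\ge2$ and $T$ is interior, then* (1.1) *holds with $C_1,C_2\lesssim1$.*

(ii) *If $m=1$ and $T$ is interior, then* (1.1) *holds with some constants if and only if $X_T$ does not lie on a conic. This happens exactly when the determinant $\Delta_T$ of* (4.1) *is nonzero, and then one can take $C_1,C_2\lesssim1+|\Delta_T|^{-1}$.*

(iii) *For any $m\ge1$ and any $T$, estimate* (1.1) *holds with some constants if and only if $\Lambda_T<\infty$. One can then take $C_1,C_2\lesssim\Lambda_T$, and every admissible $C_1$ satisfies $\Lambda_T\lesssim1+C_1$.*

Part (iii) follows from the classical Bramble–Hilbert lemma and the triangle inequality. Part (i) then reduces to a fact about polynomials, which we obtain by comparing Newton's interpolation formula on adjacent triangles.

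**Prior work.** Weights built from jumps were proposed for $m=1$ by Becker and Rannacher [2]. The only earlier argument for (1.1) that we know is that of [10]. It uses a contradiction sequence, weak compactness and compact embeddings to reach a polynomial in $\mathbb P_{m+1}$ that vanishes on $X_T$. We keep from [10] the idea of reducing to such polynomials. However, [10] concludes that the polynomial is zero by counting the nodes of four triangles, and the hexagon shows that a count is insufficient. The dependence of the constants on the shape of the neighbors is also left untreated there. Our reduction needs no limiting process. Our algebraic step is longer than the count it replaces, but by part (iii) any correct proof implies its conclusion.

Constants such as $\Lambda_T$, and their use together with polynomial approximation, are standard in patch reconstruction [8, 9]. Whether nodes of degree $m$ determine $\mathbb P_{m+1}$ is also a basic question for the recovery method of Zhang and Naga [12]. For patches around a vertex, criteria are given in [11] for $m=1$ and in [1] for $m=2$. Closest to our setting, Dalík [4] treats $m=1$ on a triangle and its three neighbors, assuming no obtuse angles. We have not found the unconditional result for $m\ge2$, Lemma 3.2 below, in the literature.

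**Outline.** Sections 2 and 3 prove parts (iii) and (i), respectively. Section 4 proves part (ii) and gives two more counterexamples. Section 5 collects final comments.

## 2. Reduction to polynomials

All terms of (1.1) scale alike under dilations, and $\Lambda_T$ is invariant, so we assume $h_T=1$. Then $\mathcal N(T)$ has diameter $\lesssim1$ and each of its elements contains a disk of radius $\gtrsim1$. Equivalence of norms on $\mathbb P_{m+1}$ gives

$$
\|p\|_{L^\infty(\mathcal N(T))}\lesssim\|p\|_{L^\infty(T)}\lesssim\|p\|_{L^2(T)}\qquad\forall p\in\mathbb P_{m+1}.\tag{2.1}
$$

We use the classical Bramble–Hilbert lemma [3, 5] in the following form: for each $v\in H^{m+2}(\mathcal N(T))$ there is $q\in\mathbb P_{m+1}$ with

$$
\|v-q\|_{L^\infty(\mathcal N(T))}\lesssim|v|_{H^{m+2}(\mathcal N(T))}.\tag{2.2}
$$

We recall why its constant is uniform. By the trace and Poincaré inequalities on an element $K$, the means of a function $w$ over $K$ and over a side of $K$ differ by $\lesssim\|\nabla w\|_{L^2(K)}$. Crossing at most $n$ sides, we get $\|w\|_{L^2(\mathcal N(T))}\lesssim\|\nabla w\|_{L^2(\mathcal N(T))}$ whenever $w$ has zero mean on $T$. Choose $q$ so that all derivatives of $v-q$ of order $0,\dots,m+1$ have zero mean on $T$. Applying the inequality to each of them, and then the embedding $H^2(K)\subset C(K)$, gives (2.2).

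*Proof of Theorem 1.1* (iii). Suppose $\Lambda_T<\infty$. Let $J$ be the sum of jump norms in (1.1) and $R:=|v|_{H^{m+2}(\mathcal N(T))}$. Let $P_K\in\mathbb P_m$ be the polynomial that equals $\Pi_{\mathcal T}v$ on the element $K$.

If $K$ shares the side $S$ with $T$, we expand $P_K-P_T$ in its finite Taylor series about a point of $S$ and average over that point. This yields

$$
\|P_K-P_T\|_{L^\infty(K)}\lesssim\sum_{j=0}^m\|D^j(P_K-P_T)\|_{L^2(S)}\le J.
$$

Take $q$ from (2.2). At the nodes of $K$, where $K$ is $T$ or a neighbor, we have $q-P_T=(q-v)+(P_K-P_T)$. Hence $|q-P_T|\lesssim R+J$ on $X_T$. Since $q-P_T\in\mathbb P_{m+1}$, the definition of $\Lambda_T$, together with (2.1) and (2.2), gives

$$
\|v-P_T\|_{L^\infty(\mathcal N(T))}\lesssim\Lambda_T(R+J).
$$

Interpolation reproduces $P_T$ and is bounded in the maximum norm, so

$$
\|v-\Pi_{\mathcal T}v\|_{L^\infty(\mathcal N(T))}=\|(v-P_T)-\Pi_{\mathcal T}(v-P_T)\|_{L^\infty(\mathcal N(T))}\lesssim\Lambda_T(R+J).\tag{2.3}
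$$

This bounds both terms on the left of (1.1).

Conversely, assume (1.1) and apply it to $p\in\mathbb P_{m+1}$ with $|p|\le1$ on $X_T$. On $T$ and on each neighbor, $\Pi_{\mathcal T}p$ and its derivatives are $\lesssim1$. Thus $J\lesssim1$ and $R=0$, whence $\|p\|_{L^2(T)}\lesssim1+C_1$. By (2.1), $\Lambda_T\lesssim1+C_1$. □

## 3. Interior triangles and degree at least two

Let $T$ have vertices $a,b,c$ and barycentric coordinates $\lambda_a,\lambda_b,\lambda_c$. A *patch* consists of $T$ and three triangles $a'bc$, $ab'c$, $abc'$ with

$$
\lambda_a(a')<0,\qquad\lambda_b(b')<0,\qquad\lambda_c(c')<0.
$$

An interior element and its neighbors form a patch. The points $a',b',c'$ cannot all coincide, because barycentric coordinates sum to one. So $V:=\{a,b,c,a',b',c'\}$ has at least five points.

### 3.1. Unisolvence

We use Bézout's theorem for conics [6, Sect. 5.3]: two quadratic polynomials in two variables with no nonconstant common factor have at most four common zeros.

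**Lemma 3.1** (at most one conic)**.** *The polynomials in $\mathbb P_2$ that vanish on $V$ form a space of dimension at most one.*

*Proof.* Suppose two of them are linearly independent. Both have degree two, since $a,b,c$ are not collinear. By Bézout's theorem they have the form $LL_1$ and $LL_2$, with $L,L_1,L_2$ of degree one. The independent functions $L_1,L_2$ have at most one common zero, so the line $L=0$ misses at most one point of $V$. It therefore contains two vertices of $T$, say $a$ and $b$. But then it misses both $c$ and $c'$. □

**Lemma 3.2** (unisolvence)**.** *Let $m\ge2$. If $p\in\mathbb P_{m+1}$ vanishes at the nodes of the four triangles of a patch, then $p=0$.*

*Proof.* Let $H$ be the homogeneous part of $p$ of degree $m+1$, which does not depend on the choice of origin. If $H=0$, then $p\in\mathbb P_m$ vanishes at the nodes of $T$, so $p=0$. We assume $H\ne0$ and introduce the quadratic forms $Q_x(y):=y\cdot D^2H(x)y$ for $x\in\mathbb R^2$.

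*Step 1: Newton's formula on two triangles.* Label the vertices of $T$ in any order and put the origin at $a$. Write $x=\xi b+\eta c$ and $H=\sum_{i+j=m+1}h_{ij}\xi^i\eta^j$, and set

$$
\omega_i(t):=\prod_{k=0}^{i-1}\Big(t-\frac km\Big)=t^i-\frac{i(i-1)}{2m}t^{i-1}+\cdots,\qquad\omega_0:=1.
$$

If $i+j=m+1$, then $\omega_i(\xi)\omega_j(\eta)$ vanishes at each node $(\xi,\eta)=(k/m,l/m)$ of $T$, because $k+l\le m$ forces $k<i$ or $l<j$. Therefore

$$
p=\sum_{i+j=m+1}h_{ij}\,\omega_i(\xi)\,\omega_j(\eta),
$$

since the difference lies in $\mathbb P_m$ and vanishes at the nodes of $T$. This is the classical Newton form on a triangular grid; see [7]. It shows that the homogeneous parts of $p$ of degrees $1$ and $m$ are

$$
\omega_{m+1}'(0)\big(\xi H(b)+\eta H(c)\big)\qquad\text{and}\qquad-\frac1{2m}\big(\xi Q_x(b)+\eta Q_x(c)\big).\tag{3.1}
$$

For the first, note that the terms with $i,j\ge1$ are divisible by $\xi\eta$. For the second, note that $Q_x(b)=\partial_\xi^2H$ and $Q_x(c)=\partial_\eta^2H$.

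The same formulas hold for the triangle $abc'$, with $x=\xi'b+\eta'c'$. Write $c'=sb-rc$, where $r=-\lambda_c(c')>0$. Then $\xi=\xi'+s\eta'$ and $\eta=-r\eta'$. We equate the two versions of (3.1), use $\omega'_{m+1}(0)\ne0$, and cancel the polynomial factor $\eta'$. The result is

$$
f(c')=sf(b)-rf(c)\tag{3.2}
$$

for $f=H$ and for every $f=Q_x$. Linear forms $f$ satisfy (3.2) as well.

*Step 2: $H$ is a power of a linear form.* Let $F_x\in\mathbb P_2$ be the polynomial with quadratic part $Q_x$ that vanishes at $a,b,c$. With the origin at $a$, it differs from $Q_x$ by a linear form, so (3.2) gives $F_x(c')=0$. The definition of $F_x$ does not depend on the labeling, so $F_x$ vanishes on all of $V$. By Lemma 3.1,

$$
D^2H(x)=g(x)A
$$

for a fixed matrix $A$ and a nonzero homogeneous polynomial $g$ of degree $m-1\ge1$.

Pick $x_0$ with $\nu:=\nabla g(x_0)\ne0$, and a vector $\tau\ne0$ orthogonal to $\nu$. At $x_0$, the identity $\partial_\nu(D^2H\,\tau)=\partial_\tau(D^2H\,\nu)$ reads $|\nu|^2A\tau=0$. Thus $\nabla\partial_\tau H=gA\tau=0$ everywhere, and $\partial_\tau H=0$ by homogeneity. So $H$ is a nonzero multiple of $\ell^{m+1}$, where $\ell(y):=\nu\cdot y$, and $Q_\nu$ is a nonzero multiple of $\ell^2$. Hence, for every labeling, (3.2) holds for $f=\ell$, $\ell^2$ and $\ell^{m+1}$.

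*Step 3: monotonicity.* The values of $\ell$ at the vertices of $T$ are not all equal. Replacing $\ell$ by $-\ell$ if necessary, we label the vertices so that $\ell(a)\le\ell(b)<\ell(c)$. Put the origin at $a$, and let $\beta,\gamma,\delta$ be the values of $\ell$ at $b,c,c'$, so that $0\le\beta<\gamma$. Taking $f=\ell^2-\beta\ell$ and $f=\ell^{m+1}-\beta^m\ell$ in (3.2), we find

$$
\delta(\delta-\beta)=-r\gamma(\gamma-\beta)<0,\qquad\delta(\delta^m-\beta^m)=-r\gamma(\gamma^m-\beta^m).
$$

The first relation gives $0<\delta<\beta<\gamma$. Dividing the second by the first gives $\varphi(\delta)=\varphi(\gamma)$, where $\varphi(t):=\sum_{k=0}^{m-1}\beta^{m-1-k}t^k$. This is impossible, because $\varphi$ is strictly increasing on $[0,\infty)$ when $m\ge2$. □

### 3.2. Uniform constants

*Proof of Theorem 1.1* (i). Consider all patches with $a=0$, $|T|=1$, and all angles of the four triangles at least $\theta$. Their vertices are bounded and the heights of their triangles are bounded below. So the tuples $(b,c,a',b',c')$ form a compact subset of $\mathbb R^{10}$.

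Fix a norm $\|\cdot\|$ on $\mathbb P_{m+1}$. The quantity $\max_{X_T}|p|$ is continuous in the patch and in $p$, and by Lemma 3.2 it is positive when $\|p\|=1$. Its minimum over these patches and these $p$ is thus a positive number that depends only on $m$ and $\theta$. Since $T$ lies in a fixed disk,

$$
\|p\|_{L^\infty(T)}\lesssim\|p\|\lesssim\max_{X_T}|p|\qquad\forall p\in\mathbb P_{m+1}.
$$

Hence $\Lambda_T\lesssim1$, and part (iii) applies. □

## 4. Linear elements and boundary triangles

### 4.1. Linear elements

For $m=1$ and $T$ interior we have $X_T=V$. We define

$$
\Delta_T:=\det M,\qquad M:=\begin{pmatrix}
(\lambda_b\lambda_c)(a')&(\lambda_c\lambda_a)(a')&(\lambda_a\lambda_b)(a')\\
(\lambda_b\lambda_c)(b')&(\lambda_c\lambda_a)(b')&(\lambda_a\lambda_b)(b')\\
(\lambda_b\lambda_c)(c')&(\lambda_c\lambda_a)(c')&(\lambda_a\lambda_b)(c')
\end{pmatrix}.\tag{4.1}
$$

For instance, $\Delta_T=-4$ if each neighbor forms a parallelogram with $T$.

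*Proof of Theorem 1.1* (ii). Each $p\in\mathbb P_2$ can be written uniquely as

$$
p=L+k_1\lambda_b\lambda_c+k_2\lambda_c\lambda_a+k_3\lambda_a\lambda_b,
$$

where $L\in\mathbb P_1$ interpolates $p$ at $a,b,c$. The vector $Mk$ lists the values of $p-L$ at $a',b',c'$. Hence a nonzero $p$ vanishes on $V$ if and only if $\Delta_T=0$, and in that case $\Lambda_T=\infty$.

Now let $\Delta_T\ne0$ and $|p|\le1$ on $V$. The function $L$ is $\lesssim1$ in modulus on the patch, and so are the entries of $M$ and $Mk$. Cramer's rule gives $|k|\lesssim|\Delta_T|^{-1}$, whence $\Lambda_T\lesssim1+|\Delta_T|^{-1}$. In both cases part (iii) finishes the proof. □

**Remark 4.1** (nonobtuse meshes)**.** Dalík [4] shows that quadratic interpolation on $V$ is uniquely solvable if none of the four triangles has an obtuse angle. This condition is closed, so the argument of Section 3.2 gives (1.1) with $C_1,C_2\lesssim1$ for $m=1$ on such patches.

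**Example 4.2** (more jumps do not help)**.** Take as vertices the origin and the points $(\pm2^k,0)$, $(0,\pm2^k)$ for $0\le k\le N$. They divide the square $|x_1|+|x_2|\le2^N$ into four triangles and $4N$ similar trapezoids. Cutting each trapezoid along a diagonal gives a mesh whose angles are bounded below independently of $N$. For $m=1$ and $v=x_1x_2$, the interpolant vanishes identically and $D^3v=0$. So (1.1) fails on every element, even if the jumps across all sides of the mesh are added to its right-hand side.

### 4.2. Boundary triangles

**Example 4.3** (failure in every degree)**.** Divide $[-2,2]\times[0,2]$ into unit squares and cut each along its diagonal of slope $-1$. The triangle $T$ with vertices $(0,0),(1,0),(0,1)$ has two neighbors, and all vertices of these three triangles lie on the lines $x_2=0$ and $x_2=1$. For any $m\ge1$, the set $X_T$ thus lies on the lines $x_2=k/m$ with $0\le k\le m$. The polynomial $v=\omega_{m+1}(x_2)$ vanishes there. It makes the right-hand side of (1.1) zero and the left-hand side positive.

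## 5. Conclusions and further comments

- For interior triangles and $m\ge2$, estimate (1.1) holds as asserted in [10], with no condition on the mesh beyond shape regularity. The proof gives the stronger maximum norm bound (2.3).
- For $m=1$, and for boundary triangles in any degree, shape regularity does not suffice. In all cases, (1.1) holds uniformly over a shape-regular family of elements exactly when $\Lambda_T$ is bounded over that family.
- The constants in Theorem 1.1 (i) come from a finite-dimensional minimum, which we have not computed.
- In [10] the interpolant is subsequently replaced by a Galerkin solution. That step is presented there as a heuristic, and our results do not justify it.
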